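\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Determining Lipschitz anomalies in stationary mean field games from one fixed and one random measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify an anomaly in a stationary mean field game with quadratic Hamiltonian and known background from Cauchy data on an arbitrary open part of the boundary, in any dimension $n\ge2$. Its support may be any Lipschitz open set with connected exterior. The jumps of the Hamiltonian and of the running cost are both unknown, and lie in a prescribed space of countable dimension, such as polynomials of arbitrary degree. We prove that two measurements, the second with a random input, almost surely determine the support and the jumps along its boundary. The candidate anomalies must have non-zero contrast along the interface at the first equilibrium, and an invertible linearisation at the second. Both conditions hold for suitable small inputs, under a priori bounds on the jumps. For polyhedral supports, convex or not, the random measurement alone suffices. The earlier theorem of Liu and Lo needs polyhedra with convex corners and infinitely many measurements. Our main step shows that the first measurement reduces the infinite-dimensional class of Lipschitz shapes to countably many finite-dimensional sets.
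\end{abstract}

\section{Introduction}

\subsection{Problem Setup and Background}

A mean field game (MFG), in the sense of Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, couples the value function $u$ of a typical agent with the density $m$ of the population. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with smooth connected boundary. We consider the stationary system
\begin{equation}\label{MFG}
\begin{cases}
-\Delta u+\frac12\kappa(x)|\nabla u|^2-F(x,m)=0&\text{in }\Omega,\\
-\Delta m-\dv(\kappa(x)m\nabla u)=0&\text{in }\Omega,\\
(u,m)=f=(\psi,\varphi)&\text{on }\partial\Omega.
\end{cases}
\end{equation}
The diffusion constant is scaled to one, and the ergodic constant is absorbed into $F$. As in \cite{LiuLo}, $\Omega$ is a part of a larger state space, so the mass of $m$ in $\Omega$ is not prescribed. We always require $m>0$.

An anomaly is a region $\omega\Subset\Omega$, such as an obstruction in a traffic model, where the coefficients depart from a known background $(\kappa_0,F_0)$:
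\begin{equation}\label{jump}
\kappa(x)=\kappa_0(x)+\alpha(x)\chi_\omega(x),\qquad F(x,z)=F_0(x,z)+\beta(x,z)\chi_\omega(x).
\end{equation}
We call $\omega$ its support and $(\alpha,\beta)$ its contents, and we normalise $\beta(x,0)=0$. Fix a non-empty open set $\Gamma\subset\partial\Omega$. One measurement consists of choosing one input $f$ and recording
\begin{equation}\label{meas}
(\partial_\nu u,\partial_\nu m)\big|_\Gamma .
\end{equation}
We ask how many measurements are needed to find the anomaly. In outline, the answer is the following.

\begin{theorem}\label{thm:informal}
Consider anomalies with Lipschitz support and connected exterior. Suppose that their contents lie in a given admissible space of countable dimension and do not vanish identically on any open piece of $\partial\omega$.
\begin{enumerate}[label=(\alph*)]
\item Among anomalies for which $\frac12\alpha|\nabla u|^2-\beta(x,m)$ has no zero on $\partial\omega$ in a first measurement, that measurement and one random measurement almost surely determine $\omega$, and determine $\alpha(x)$ and $\beta(x,\cdot)$ for all $x\in\partial\omega$.
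\item Among anomalies with polyhedral or semialgebraic support, the random measurement alone does so.
\end{enumerate}
In both parts the equilibria compared in the random measurement are assumed to have invertible linearisations.
\end{theorem}

The precise statements are Theorems \ref{thm:two} and \ref{thm:one}. Contents that are constant in $x$ on each component of $\omega$ are determined completely. Corollary \ref{cor:small} verifies the hypotheses on the equilibria for small inputs, under a priori bounds, with the first input $(\varepsilon x_1,\varepsilon^3)$.

\subsection{Technical Developments and Discussion}

The problem was introduced by Liu and Lo \cite{LiuLo}; see also \cite[Section 5.2]{LLZ}. They treat polyhedra with convex corners, with a jump either in $\kappa$ or in $F$ and with data on the whole boundary. Their argument uses a corner of one candidate that lies outside the other, and it identifies the contents at the corners. It relies on higher order linearisation and hence on infinitely many measurements, a restriction which they attribute to the nonlinearity. Ding, Liu and Zheng recover coefficients of a stationary game \cite{DLZ1}, and a smooth impenetrable obstacle in a time-dependent game \cite{DLZ2}, also from infinitely many inputs.

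For scalar equations, corners give uniqueness from finitely many measurements. This was shown for semilinear equations by Diao, Fei, Liu and Wang \cite{DFLW}, and for conductivities by Barcel\'o, Fabes and Seo \cite{BFS} and Seo \cite{Seo}. Random inputs offer another route. After the work of Alberti, Poletti, Sanna and Santacesaria \cite{APSS} on finitely many random measurements, Harrach \cite{Harrach} proved that one random current determines all piecewise polynomial conductivities on polyhedral partitions. General principles of this kind for finite-dimensional model classes appear in \cite{Single} and \cite[Section 8]{Aniso}. They rest on a dimension count of the type used in embedding theorems \cite{SYC}. Our Theorem \ref{thm:aux} uses the same count, and we claim no novelty for that idea.

Neither method applies directly to Lipschitz sets, which need not have corners and which form an infinite-dimensional class. The contributions of this paper are as follows.

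First, we show that the anomalies consistent with one measurement of non-zero contrast form a countable union of finite-dimensional sets (Proposition \ref{prop:fibre}). The tool is an $L^1$ estimate for the layer between two Lipschitz graphs (Lemma \ref{lem:layer}). Its test function adapts the one in Novikov's uniqueness proof for the inverse problem of potential theory \cite{Novikov}; see \cite{IsakovBook} for that method and for local uniqueness results. We weight the derivative in the test function by the thickness of the layer. The errors caused by the nonlinearity and the coupling are then small or compact, however large the Lipschitz constant is. The passage from a compact error to finite dimension is familiar from the theory of attractors.

Second, we prove the rank condition that the dimension count needs, for the coupled system linearised at an unknown equilibrium. We use concentrating sources in the spirit of Isakov's singular solutions \cite{Isakov88}. One Sobolev scale detects the jump of $\kappa$ and another detects the jump of $\partial_zF$, so the two are recovered together.

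These results restrict the contents to a space of countable dimension, whereas \cite{LiuLo} allows H\"older contents. To cover that case too, Theorem \ref{thm:convex} shows that one measurement of non-zero contrast determines a convex polyhedron with arbitrary continuous contents. Its proof is a short adaptation of \cite{Blasten,DFLW}. We make no claim about stability, or about contents in the interior of $\omega$ that are not determined by their values on $\partial\omega$.

Section \ref{sec:prelim} contains the setting, the layer estimate and the main results. Section \ref{sec:lin} studies the linearised system, and Section \ref{sec:proofs} proves the theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Basic Setting}

Throughout, $r=2n$ and $r'=r/(r-1)$. Thus $W^{1,r}\subset C^{1/2}$ and $r'<n/(n-1)$. We write $\Phi$ for the fundamental solution of $-\Delta$, and use standard linear elliptic theory \cite{GT} without comment.

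We assume that $\kappa_0$ is Lipschitz on $\ol\Omega$ and that $F_0$, $\partial_zF_0$, $\partial_z^2F_0$ are continuous on $\ol\Omega\times\R$. An \emph{anomaly} is a triple $p=(\omega,\alpha,\beta)$ with the following properties. The set $\omega\Subset\Omega$ is open, possibly disconnected, has Lipschitz boundary, and $\Omega\setminus\ol\omega$ is connected. The functions $\alpha$, $\beta$, $\partial_z\beta$, $\partial_z^2\beta$ are continuous on $\ol\Omega\times\R$, and $\beta(x,0)=0$. A subscript $p$ marks objects belonging to $p$.

An \emph{input} is a pair $f=(\psi,\varphi)\in C^2(\partial\Omega)^2$ with $\varphi>0$. An \emph{equilibrium} is a weak solution
\[
U=(u,m)\in\mathcal U:=W^{2,r}(\Omega)\times W^{1,r}(\Omega)
\]
of \eqref{MFG}--\eqref{jump} with $m>0$ on $\ol\Omega$. In particular, the quantity that is continuous across $\partial\omega$ is the flux $\partial_\nu m+\kappa m\partial_\nu u$. The first equation gives $\Delta u\in L^\infty$. The second gives $m\in W^{2,r}_{\rm loc}(\ol\Omega\setminus\ol\omega)$, so \eqref{meas} is defined classically.

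At an equilibrium, the functions $b=\kappa\nabla u$, $\sigma=\kappa m$ and $c=\partial_zF(x,m)$ are bounded. The linearised operator is
\begin{equation}\label{L}
L(v,\mu)=\big(-\Delta v+b\cdot\nabla v-c\mu,\ -\Delta\mu-\dv(b\mu+\sigma\nabla v)\big).
\end{equation}

\begin{definition}
An equilibrium is \emph{regular} if $L$ is injective on $H^1_0(\Omega)^2$. It is \emph{strict} if its \emph{contrast}
\begin{equation}\label{contrast}
a(x)=\tfrac12\alpha(x)|\nabla u(x)|^2-\beta(x,m(x))
\end{equation}
has no zero on $\partial\omega$.
\end{definition}

For two anomalies $p,q$, let $G$ be the component of $\Omega\setminus(\ol{\omega_p}\cup\ol{\omega_q})$ adjacent to $\partial\Omega$.

\begin{lemma}\label{lem:ucp}
\begin{enumerate}[label=(\alph*)]
\item Equilibria $U_p,U_q$ with the same input and the same measurement coincide in $G$.
\item If $V\in H^1(G)^2$ solves $L_pV=0$ in $G$ and has zero Cauchy data on $\Gamma$, then $V=0$ in $G$.
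\end{enumerate}
\end{lemma}

\begin{proof}
In (b), write $V=(v,\mu)$. In (a), put $V=(v,\mu)=U_p-U_q$. This solves in $G$ a homogeneous system of the form \eqref{L}, with bounded coefficients in the first equation and with $b=\kappa_0\nabla u_p$, $\sigma=\kappa_0m_q$ in the second. In both cases $\dv b$ and $\nabla\sigma$ are locally bounded in $G\cup\Gamma$. Expanding the divergence and substituting for $\Delta v$ gives $V\in H^2_{\rm loc}(G\cup\Gamma)$ and, locally,
\[
|\Delta V|\le C(|V|+|\nabla V|).
\]
The extension of $V$ by zero across $\Gamma$ satisfies the same inequality. A solution of this inequality on a connected open set that vanishes on an open subset vanishes identically \cite{Aronszajn}.
\end{proof}

\subsection{Geometrical Setup}\label{sec:geom}

We sort the Lipschitz sets into countably many uniform classes. An \emph{atlas} consists of a number $\ell\ge1$, finitely many pairs of cylinders
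\[
Q_i'=\{|x'|<\rho_i,\ |x_n|<h_i\}\subset Q_i=\{|x'|<2\rho_i,\ |x_n|<2h_i\}\Subset\Omega,
\]
each in its own orthonormal coordinates, a compact set $K$, and a connected open set $O$ that meets every $Q_i$, such that $\Omega=K\cup O\cup\bigcup_iQ_i'$. A support $\omega$ is \emph{subordinate} to the atlas if $K\subset\omega$, $O\cap\ol\omega=\emptyset$, and
\[
\omega\cap Q_i=\{x\in Q_i:x_n<\gamma_i(x')\},\qquad \operatorname{Lip}\gamma_i\le\ell,\quad|\gamma_i|\le h_i .
\]
Countably many atlases suffice for all supports. Indeed, the Lipschitz graph property survives small changes of frame, so $\partial\omega$ can be covered by cylinders $Q'_i$ from a fixed countable list. Then $K$ can be taken to be a finite union of dyadic cubes. Since $\Omega\setminus\ol\omega$ is connected, $O$ can be taken to be a component of the complement in $\Omega$ of a sufficiently fine finite union of dyadic cubes covering $\ol\omega$.

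Let $\omega_p,\omega_q$ be subordinate to the same atlas, and put $\delta=\max_i\|\gamma_i^p-\gamma_i^q\|_\infty$. Then
\begin{equation}\label{atlas}
\omega_p\triangle\omega_q\subset\bigcup_iQ_i',\qquad
G=\Omega\setminus(\ol{\omega_p}\cup\ol{\omega_q}),\qquad
\delta^n\le C|\omega_p\triangle\omega_q|.
\end{equation}
The second statement holds because the part of $Q_i$ above both graphs is connected and meets $O$. The third follows from the Lipschitz bound.

The following estimate is the main analytic tool of the paper.

\begin{lemma}\label{lem:layer}
Let $\gamma_1,\gamma_2$ be $\ell$-Lipschitz on $\R^{n-1}$ with $|\gamma_1-\gamma_2|\le\delta\le1$. Put
\[
D_j=\{x_n<\gamma_j(x')\},\quad D=D_1\cup D_2,\quad\Sigma=D_1\triangle D_2,\quad t(x)=\max(\gamma_1,\gamma_2)(x')-x_n .
\]
Let $w\in W^{2,r}(\R^n)$ and $A,A_0\in W^{1,r}(\R^n)$ have compact support. Suppose that $w=0$ outside $D$, that $A\ge0$ on $\Sigma$, and that
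\[
\Delta w=A(\chi_{D_1}-\chi_{D_2})+A_0\chi_{D_2}+R .
\]
Then, with $C$ depending only on $n$ and $\ell$,
\begin{equation}\label{layer}
\int_\Sigma A\le C\Big(\|A_0\|_{W^{1,1}}+\int_D|R|\Big(1+\frac\delta t\Big)+\delta\int_\Sigma|\partial_nA|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ be the harmonic extension to $D$ of the boundary function $\varsigma(x')=\sgn(\gamma_1-\gamma_2)(x')$, defined by harmonic measure. Then $|h|\le1$. Since $t$ is comparable to the distance to $\partial D$, we have $|\nabla h|\le C/t$. Where $\gamma_1\ne\gamma_2$ the boundary function is locally constant, and $h$ attains it continuously.

Fix $x'$ with $d=|\gamma_1-\gamma_2|(x')>0$, and use the depth $t$ as the coordinate on the vertical line over $x'$. The layer $\Sigma$ corresponds to $0<t<d$, and $\chi_{D_1}-\chi_{D_2}=\varsigma(x')$ there. The function $H=1-\varsigma(x')h$ is harmonic in $D$, takes values in $[0,2]$, and satisfies $H(0+)=0$ on this line. The segment $d/8\le t\le d$ has distance at least $d/C$ from $\partial D$. Harnack's inequality therefore gives $H(t)\le C_0H(d)$ on it, with $C_0=C_0(n,\ell)$. Hence
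\begin{equation}\label{harnack}
\int_0^dH\,dt\le\frac d4+C_0\,\delta\,H(d).
\end{equation}

We test the equation with
\[
\phi=h+C_0\,\delta\,\partial_nh,\qquad\phi_\epsilon(x)=\phi(x',x_n-\epsilon).
\]
The function $\phi_\epsilon$ is harmonic near $\ol D$, so $\int_D\phi_\epsilon\Delta w=0$. We estimate the three resulting terms.

On the line over $x'$ we have $\varsigma\phi=1-H+C_0\delta H'$, where the prime denotes $d/dt$. The primitives $P_\epsilon(t)=\int_0^t\varsigma\phi_\epsilon$ are thus bounded by $C\delta$ on $[0,d]$. As $\epsilon\to0$ they converge to
\[
P(t)=t-\int_0^tH+C_0\,\delta\,H(t).
\]
By \eqref{harnack}, $P(d)\ge\frac34d$. Also $A(d)\ge0$ by continuity. So for almost every such $x'$,
\[
\int_0^dA\,\varsigma\phi_\epsilon\,dt=A(d)P_\epsilon(d)-\int_0^dA'P_\epsilon\,dt
\]
has a limit which is at least
\[
\tfrac34\,d\,A(d)-C\delta\int_0^d|A'|\,dt\ \ge\ \tfrac34\int_0^dA\,dt-C'\delta\int_0^d|A'|\,dt .
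\]
Dominated convergence in $x'$ yields
\[
\lim_{\epsilon\to0}\int A(\chi_{D_1}-\chi_{D_2})\phi_\epsilon\ge\tfrac34\int_\Sigma A-C'\delta\int_\Sigma|\partial_nA| .
\]
Integration by parts in $x_n$ gives $|\int_{D_2}A_0\phi_\epsilon|\le\|A_0\|_{L^1}+2C_0\delta\|\partial_nA_0\|_{L^1}$. Finally, $|\phi_\epsilon|\le1+C\delta/t$ controls the term with $R$. This proves \eqref{layer}.
\end{proof}

\subsection{Main Results}\label{sec:main}

\begin{definition}\label{def:adm}
Fix a linear space $\mathcal E$ spanned by countably many pairs $(\alpha,\beta)$ such that $\alpha\in C^1(\ol\Omega)$, $\partial_z^k\beta\in C^1(\ol\Omega\times\R)$ for all $k\ge0$, and each $\beta(x,\cdot)$ is real analytic with $\beta(x,0)=0$. An anomaly is \emph{admissible}, written $p\in\mathcal A$, if $(\alpha,\beta)\in\mathcal E$ and $(\alpha(x),\beta(x,\cdot))\ne(0,0)$ for $x$ in a dense subset of $\partial\omega$. We write $p\sim q$ if
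\[
\omega_p=\omega_q,\qquad\alpha_p(x)=\alpha_q(x),\quad\beta_p(x,\cdot)=\beta_q(x,\cdot)\quad\text{for all }x\in\partial\omega_p .
\]
\end{definition}

For example, $\mathcal E$ may consist of all polynomial pairs with $\beta(x,0)=0$. Multiplying these by a suitable countable family of cut-off functions allows a different polynomial on each component of $\omega$. If $p\sim q$ and both contents are harmonic in $x$ on $\omega_p$, for instance locally constant in $x$, then $\kappa_p=\kappa_q$ and $F_p=F_q$ everywhere.

We next describe the random input. Fix an input $f_*=(\psi_*,\varphi_*)$, and let $X$ be the closure of $C_c^\infty(\Gamma)^2$ in $C^2(\partial\Omega)^2$. Fix linearly independent $e_1,e_2,\ldots\in C_c^\infty(\Gamma)^2$ with dense span in $X$ and $\sum\|e_i\|_{C^2}<\min\varphi_*$. The random input is
\begin{equation}\label{random}
f=f_*+\sum_it_ie_i,\qquad t_i\text{ independent and uniform on }[-1,1].
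\end{equation}
A subset of $f_*+X$ is \emph{negligible} if it lies in a countable union of closed nowhere dense sets, each of probability zero under \eqref{random}.

\begin{definition}
An input $f$ \emph{separates} a set $\mathcal P\subset\mathcal A$ if $p\sim q$ whenever $p,q\in\mathcal P$ have regular equilibria with input $f$ and the same measurement \eqref{meas}.
\end{definition}

\begin{theorem}\label{thm:two}
Let $f^1$ be any input and $y$ any pair of functions on $\Gamma$. Let $\mathcal F$ be the set of all $p\in\mathcal A$ that have a strict equilibrium with input $f^1$ and measurement $y$. Then every input $f^2\in f_*+X$ outside a negligible set separates $\mathcal F$.
\end{theorem}

The negligible set depends on $(f^1,y)$, but the distribution \eqref{random} does not. Both inputs can therefore be chosen before anything is measured.

\begin{theorem}\label{thm:one}
Every input in $f_*+X$ outside a negligible set separates the set of all $p\in\mathcal A$ with semialgebraic support. This includes all admissible anomalies with polyhedral support, with no convexity assumption and no bound on the number of faces or components.
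\end{theorem}

\begin{theorem}\label{thm:convex}
Let $p,q$ be anomalies, not necessarily in $\mathcal A$, whose supports are convex polyhedra. If they have strict equilibria with the same input and the same measurement, then $\omega_p=\omega_q$, and $a_p=a_q$ on all closed faces of codimension two.
\end{theorem}

When only $\kappa$ jumps, the last conclusion gives $\alpha_p=\alpha_q$ on these faces, and so at the corners. When only $F$ jumps, it gives $\beta_p(x,m(x))=\beta_q(x,m(x))$ there.

We now give conditions on the coefficients that imply the hypotheses on the equilibria. For $M\ge1$, let $\mathcal B_M$ be the set of anomalies such that $|\alpha|+|\partial_z\beta|+|\partial_z^2\beta|\le M$ on $\ol\omega\times[-1,1]$ and, at each $x\in\partial\omega$,
\[
\text{either }\ |\alpha(x)|\ge1/M,\qquad\text{or }\ \alpha(x)=0\text{ and }\beta(x,z)\ne0\text{ for }0<z\le1/M .
\]
The two alternatives are quantitative forms of the two cases studied in \cite{LiuLo}. In the first, $F$ may now jump as well.

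\begin{proposition}\label{prop:forward}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $F_0(x,0)=0$. There is $\varepsilon_0>0$, depending only on $M$, $\Omega$ and the background, such that for $p\in\mathcal B_M$ and each input with $\|f\|_{C^2}\le\varepsilon_0$ there is a unique equilibrium in a fixed small ball of $\mathcal U$. This \emph{small equilibrium} is regular. For $f^1=(\varepsilon x_1,\varepsilon^3)$, with $\varepsilon>0$ small enough independently of $p$, it is strict.
\item If $\kappa>0$, and $\partial_zF\ge0$ for $z>0$, then every equilibrium is regular.
\item If $\alpha\le0<\beta$ on $\partial\omega\times(0,\infty)$, or $\beta<0\le\alpha$ there, then every equilibrium is strict.
\end{enumerate}
\end{proposition}

Parts (b) and (c) need no smallness, but do not assert existence. Part (a) and Theorem \ref{thm:two} give the following statement, in which nothing is assumed about the solutions.

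\begin{corollary}\label{cor:small}
Suppose that $F_0(x,0)=0$. Let $f^1=(\varepsilon x_1,\varepsilon^3)$ be as above, and let $f^2$ be given by \eqref{random} with $\|f_*\|_{C^2}+\sum\|e_i\|_{C^2}\le\varepsilon_0$. For each $p\in\mathcal A\cap\mathcal B_M$, the following holds with probability one. If $q\in\mathcal A\cap\mathcal B_M$, and the small equilibria of $p$ and $q$ have the same measurements for $f^1$ and for $f^2$, then $q\sim p$.
\end{corollary}

\begin{remark}
The second measurement cannot be dropped from Theorem \ref{thm:two}, nor the exceptional set from Theorem \ref{thm:one}. Let $\Omega$ be the unit ball, $\kappa_0=1$, $F_0=0$, $f=(0,1)$ and $p=(B_\rho,0,sz)$ with $s>0$. Let $\phi>0$ be the radial solution of $2\Delta\phi=s\chi_{B_\rho}\phi^3$ with boundary value $1$. Then $(-2\log\phi,\phi^2)$ is a strict regular equilibrium. Its measurement depends only on $\phi'(1)>0$, which is continuous in $s$ and tends to $0$ with $s$. So any two radii give the same measurement for suitable values of $s$.
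\end{remark}

\section{Linearisation at an Equilibrium}\label{sec:lin}

We pair a source $s=(s_1,s_2)$ with $V=(v,\mu)$ by $\langle s,V\rangle=\langle s_1,\mu\rangle+\langle s_2,v\rangle$. Then $LV=s$ means that $B(V,V')=\langle s,V'\rangle$ for all $V'=(v',\mu')\in H_0^1(\Omega)^2$, where
\[
B(V,V')=\int_\Omega\nabla v\cdot\nabla\mu'+\nabla\mu\cdot\nabla v'+b\cdot(\mu'\nabla v+\mu\nabla v')+\sigma\nabla v\cdot\nabla v'-c\mu\mu' .
\]
This form is symmetric. Put $\mathcal H=H^2(\Omega)\cap H_0^1(\Omega)$.

\begin{lemma}\label{lem:scales}
At a regular equilibrium, $L$ is an isomorphism in each of the scales
\begin{enumerate}[label=(\roman*)]
\item $(W^{2,r}\cap W_0^{1,r})\times W_0^{1,r}\to L^r\times W^{-1,r}$,
\item $H_0^1\times H_0^1\to H^{-1}\times H^{-1}$,
\item $\mathcal H\times L^2\to L^2\times\mathcal H^*$.
\end{enumerate}
Let $\zeta_k\in H_0^1(\Omega)$ with $\Delta\zeta_k\in C_c^\infty(\Omega)$. If $\zeta_k\rightharpoonup0$ in $H^1$ and $s_k=(-\Delta\zeta_k,0)$, then
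\begin{equation}\label{sym1}
\langle s_k,L^{-1}s_k\rangle=-\int_\Omega\sigma|\nabla\zeta_k|^2+o(1).
\end{equation}
If $\zeta_k\rightharpoonup0$ in $L^2$ and $s_k=(0,-\Delta\zeta_k)$, then
\begin{equation}\label{sym2}
\langle s_k,L^{-1}s_k\rangle=\int_\Omega c\,\zeta_k^2+o(1).
\end{equation}
In both cases $\langle s_k,L^{-1}s\rangle\to0$ for each fixed $s\in C_c^\infty(\Omega)^2$.
\end{lemma}

\begin{proof}
In the three scales, let $L^0(v,\mu)$ be respectively
\[
(-\Delta v,-\Delta\mu),\qquad(-\Delta v,-\Delta\mu-\dv(\sigma\nabla v)),\qquad(-\Delta v-c\mu,-\Delta\mu).
\]
In (iii), $-\Delta:L^2\to\mathcal H^*$ is the transpose of $-\Delta:\mathcal H\to L^2$. Each $L^0$ is triangular and invertible. Each $L-L^0$ is compact by Rellich's theorem; in (iii), the divergence term is bounded into $H^{-1}$, which embeds compactly in $\mathcal H^*$. So $L$ has index zero.

Its kernel lies in $H_0^1(\Omega)^2$ in every scale. In (iii) this is because $-\Delta\mu\in H^{-1}$ in the transposition sense. Hence $L$ is invertible, and $L^{-1}-(L^0)^{-1}$ is compact. The three inverses agree on $C_c^\infty(\Omega)^2$.

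The sequences $s_k$ tend weakly to zero in the target spaces of (ii) and (iii) respectively. This gives the last assertion, and allows us to replace $L$ by $L^0$ in \eqref{sym1} and \eqref{sym2}. In (ii), $(L^0)^{-1}s_k=(\zeta_k,\mu_k)$ with $-\Delta\mu_k=\dv(\sigma\nabla\zeta_k)$, and the pairing is $\int\nabla\zeta_k\cdot\nabla\mu_k=-\int\sigma|\nabla\zeta_k|^2$. In (iii), $(L^0)^{-1}s_k=(v_k,\zeta_k)$ with $-\Delta v_k=c\zeta_k$, and the pairing is $-\int\zeta_k\Delta v_k=\int c\zeta_k^2$.
\end{proof}

For $g\in X$, let $V^g=(v^g,\mu^g)\in\mathcal U$ solve $LV^g=0$ with boundary value $g$. If $W\in H^1(\Omega)^2$ and $LW=s$ has compact support in $\Omega$, its conormal derivative on $\Gamma$ is defined by
\[
\langle\partial_LW,g\rangle=B(W,V')-\langle s,V'\rangle,\qquad g\in C_c^\infty(\Gamma)^2,
\]
where $V'$ is any $H^1$ extension of $g$. If $W$ and $\partial_LW$ vanish on $\Gamma$, then $W$ has zero Cauchy data there. Taking $V'=V^g$ and using the symmetry of $B$, we find
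\begin{equation}\label{recip}
\langle\partial_L(L^{-1}s),g\rangle=-\langle s,V^g\rangle .
\end{equation}

For anomalies whose contents $\theta=(\alpha,\beta)$ lie in a fixed finite-dimensional subspace of $\mathcal E$, we use the metric
\[
\varrho(p,q)=|\omega_p\triangle\omega_q|+|\theta_p-\theta_q| .
\]
For $h\in C_c^\infty(\Gamma)^2$ with a smooth extension $(v',\mu')$, define the flux of an equilibrium by
\[
J_h=\int_\Omega\nabla u\cdot\nabla\mu'+\big(\tfrac12\kappa|\nabla u|^2-F(x,m)\big)\mu'+(\nabla m+\kappa m\nabla u)\cdot\nabla v' .
\]
By Green's formula, it depends only on $h$, the input and the measurement.

\begin{lemma}\label{lem:branch}
Let $U_0$ be a regular equilibrium of $p_0$ with input $f_0\in f_*+X$. For $(p,f)$ near $(p_0,f_0)$ there is a unique equilibrium $U(p,f)$ near $U_0$ in $\mathcal U$. It is $1/r$-H\"older in $p$, uniformly in $f$. It is differentiable in $f$, and the derivative $g\mapsto V^g$ is jointly continuous in $(p,f)$ in operator norm. The flux $J_h(p,f)$ has the same properties, with derivative $g\mapsto\langle\partial_LV^g,h\rangle$.
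\end{lemma}

\begin{proof}
The left-hand sides of the two equations in \eqref{MFG} define a map $N_p:\mathcal U\to L^r\times W^{-1,r}$. Its derivative is $L$, which is locally Lipschitz in $U$. The norm of $\mathcal U$ controls $\nabla u$ and $m$ in $L^\infty$, and $\|\chi_{\omega_p}-\chi_{\omega_q}\|_{L^r}\le\varrho(p,q)^{1/r}$. So on bounded sets
\[
\|N_p(U)-N_q(U)\|+\|DN_p(U)-DN_q(U)\|\le C\varrho(p,q)^{1/r}.
\]
Subtract a bounded linear extension of $f$, and apply the contraction principle with parameters, using Lemma \ref{lem:scales}(i). Positivity of $m$ is an open condition in $\mathcal U$. The assertions about $J_h$ follow from its formula.
\end{proof}

The next lemma reads off both jumps from the linearised data, even modulo operators of finite rank.

\begin{lemma}\label{lem:rank}
Let $p,q\in\mathcal A$ have regular equilibria with the same input and the same measurement. Suppose that
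\[
T:g\longmapsto\big(\partial_{L_p}V_p^g-\partial_{L_q}V_q^g\big)\big|_\Gamma
\]
has finite rank on $C_c^\infty(\Gamma)^2$. If $\omega_p=\omega_q$, put $\iota=1$; otherwise put $\iota=0$. Then, after possibly exchanging $p$ and $q$, there is a non-empty relatively open set $S\subset\partial\omega_p$, equal to $\partial\omega_p$ when $\iota=1$, such that $\hat\alpha=\alpha_p-\iota\alpha_q$ and $\hat\beta=\beta_p-\iota\beta_q$ satisfy
\begin{equation}\label{vanish}
\hat\alpha(x)=0,\qquad\partial_z\hat\beta(x,m_p(x))=0\qquad\text{for }x\in S .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $S$.} Suppose that $\omega_p\ne\omega_q$. If $\partial G\cap\Omega$ were contained in $\partial\omega_p\cap\partial\omega_q$, then $G$ would be open and closed in both connected exteriors. It would equal both, which is impossible. So, after an exchange, $\partial G$ contains a point of $\partial\omega_p\setminus\ol{\omega_q}$. Take a graph cylinder $Q$ about it that is disjoint from $\ol{\omega_q}$, and put $S=Q\cap\partial\omega_p$. The connected set $Q\setminus\ol{\omega_p}$ lies in $G$.

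By Lemma \ref{lem:ucp}, $U_p=U_q$ in $G$, so $L_p$ and $L_q$ have the same coefficients there. In either case, therefore, near any $x_0\in S$ the functions $\sigma_p-\sigma_q$ and $c_p-c_q$ are $\chi_{\omega_p}$ times continuous functions. The values of these continuous functions at $x_0$ are
\begin{equation}\label{values}
\hat\alpha(x_0)m_p(x_0)\qquad\text{and}\qquad\partial_z\hat\beta(x_0,m_p(x_0)).
\end{equation}

\emph{Step 2: interior sources.} We claim that the symmetric form
\[
\mathcal T(s,s')=\langle s,(L_p^{-1}-L_q^{-1})s'\rangle,\qquad s,s'\in C_c^\infty(G)^2,
\]
has finite rank. By Lemma \ref{lem:ucp}, $V_p^g=V_q^g$ in $G$ whenever $Tg=0$. So the functions $(V_p^g-V_q^g)|_G$ form a finite-dimensional space. If $s'$ annihilates this space, \eqref{recip} shows that $W=(L_p^{-1}-L_q^{-1})s'$ has zero Cauchy data on $\Gamma$. Since $L_pW=0$ in $G$, it vanishes in $G$, and $\mathcal T(\cdot,s')=0$. This proves the claim.

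It follows that $\mathcal T(s,s)$ is a quadratic form in finitely many quantities $\mathcal T(s,s^{(i)})$ with fixed $s^{(i)}$. Hence $\mathcal T(s_k,s_k)\to0$ for both kinds of sequence in Lemma \ref{lem:scales}, provided that the $s_k$ are supported in $G$.

\emph{Step 3: concentration.} Fix $x_0\in S$, and let $e$ be the upward unit vector of a graph cylinder at $x_0$. There is $c_1\in(0,1)$ such that, for small $\rho>0$,
\[
B(x_0+\rho e,c_1\rho)\subset G,\qquad B(x_0-\rho e,c_1\rho)\subset\omega_p .
\]
Take a radial $\eta\in C_c^\infty(B(0,c_1))$ of integral one, and put $\zeta=\partial_1\partial_2(\Phi*\eta)$. This smooth function equals $\partial_1\partial_2\Phi$ for $|x|>c_1$. Thus $\zeta\in H^1(\R^n)$, and neither $\zeta$ nor $\nabla\zeta$ vanishes identically on $B(-2e,c_1)$.

Let $\zeta_\rho\in H_0^1(\Omega)$ have the same Laplacian as $\zeta((x-x_0)/\rho-e)$. This Laplacian is supported in $G$. The two functions differ by a harmonic function that is $O(\rho^n)$ in $H^1(\Omega)$. So $\rho^{1-n/2}\zeta_\rho\rightharpoonup0$ in $H^1$ and $\rho^{-n/2}\zeta_\rho\rightharpoonup0$ in $L^2$. By Step 2, \eqref{sym1} and \eqref{sym2},
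\[
\int(\sigma_p-\sigma_q)\,\rho^{2-n}|\nabla\zeta_\rho|^2\to0,\qquad
\int(c_p-c_q)\,\rho^{-n}\zeta_\rho^2\to0 .
\]
The measures $\rho^{2-n}|\nabla\zeta_\rho|^2dx$ and $\rho^{-n}\zeta_\rho^2\,dx$ have bounded mass and concentrate at $x_0$. Their mass in $\omega_p$ is bounded below. Hence both values in \eqref{values} are zero. Since $m_p>0$, this gives \eqref{vanish}.
\end{proof}

The second identity in \eqref{vanish} involves only one value of the density at each point. To exploit it, we need to vary the density on $S$.

\begin{lemma}\label{lem:runge}
At a regular equilibrium, the space $\{\mu^g|_S:g\in C_c^\infty(\Gamma)^2\}$ is infinite-dimensional for every non-empty relatively open $S\subset\partial\omega$.
\end{lemma}

\begin{proof}
Let $s\in L^2(S)$ be orthogonal to this space. Regard $s$ as an element of $H^{-1}(\Omega)$, and put $W=L^{-1}(s,0)$. By \eqref{recip} and Lemma \ref{lem:ucp}, $W=0$ in $\Omega\setminus\ol\omega$. Hence $W\in H_0^1(\omega)^2$, and $LW=0$ in $\omega$. Such $W$ form a finite-dimensional space, because $L$ is Fredholm in scale (ii) on $\omega$ as well. The map $s\mapsto W$ is injective. So the orthogonal complement of our space in $L^2(S)$ is finite-dimensional.
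\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

Call a subset of $\mathcal A$ \emph{finite-dimensional} if its contents lie in a finite-dimensional subspace of $\mathcal E$ and, for some $C,N$ and all $0<\epsilon<1$, it is covered by $C\epsilon^{-N}$ sets of $\varrho$-diameter at most $\epsilon$. Theorems \ref{thm:two} and \ref{thm:one} both follow from an auxiliary result.

\begin{theorem}\label{thm:aux}
If $\mathcal P\subset\mathcal A$ is a countable union of finite-dimensional sets, then the inputs in $f_*+X$ that do not separate $\mathcal P$ form a negligible set.
\end{theorem}

\begin{proof}
\emph{Step 1: strata.} Write $\mathcal P$ as a countable union of finite-dimensional pieces, each subordinate to one atlas. A non-separating input $f$ occurs in a tuple $(f,p,q,U_p,U_q)$, where $p\not\sim q$ and $U_p,U_q$ are regular equilibria with input $f$ and the same measurement. For each ordered pair of pieces containing $p$ and $q$, let $Z_\infty$ be the set of such tuples for which $T$ has infinite rank.

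If $T$ has finite rank, we apply Lemma \ref{lem:rank}, exchanging $p$ and $q$ if necessary. Then $\hat\alpha=0$ on $S$, so $\hat\beta(x,\cdot)\not\equiv0$ for some $x\in S$. This follows from admissibility if $\iota=0$, and from $p\not\sim q$ if $\iota=1$. The function $\hat\beta(x,\cdot)$ is analytic and vanishes at $0$, so one of its derivatives of positive order is non-zero at $m_p(x)$. Let $j+1$ be the least positive order for which this happens somewhere on $S$. By \eqref{vanish}, $j\ge1$. There is then an open ball $B_0$, with rational centre and radius, that meets $\partial\omega_p$ and satisfies
\begin{equation}\label{stratum}
\partial_z^j\hat\beta(x,m_p(x))=0\ne\partial_z^{j+1}\hat\beta(x,m_p(x))\qquad\text{for all }x\in B_0\cap\partial\omega_p .
\end{equation}
Let $Z_{\iota,j,B_0}$ be the set of tuples, for the given pair of pieces, for which $B_0$ meets $\partial\omega_p$ and \eqref{stratum} holds.

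We have obtained countably many strata, each a separable metric space. By the Lindel\"of property, it suffices to show that each tuple $\xi_0=(f_0,p_0,q_0,\dots)$ of a stratum $Z$ has a neighbourhood in $Z$ whose inputs form a negligible set. Let $N$ be a covering exponent for the product of the two pieces, and fix an integer $k>rN$.

\emph{Step 2: local equations.} Near $\xi_0$, the equilibria lie on the branches of Lemma \ref{lem:branch}. We construct a map $\Psi(f,p,q)\in\R^k$, defined near $(f_0,p_0,q_0)$, such that
\begin{itemize}
\item $\Psi$ vanishes at the tuples of $Z$ near $\xi_0$;
\item $\Psi$ is $1/r$-H\"older in $(p,q)$, and $D_f\Psi$ is jointly continuous in operator norm;
\item $\Lambda=D_f\Psi(f_0,p_0,q_0):X\to\R^k$ is onto.
\end{itemize}

For $Z=Z_\infty$, choose $h_1,\dots,h_k$ so that $g\mapsto(\langle Tg,h_i\rangle)_i$ is onto at $\xi_0$. Put $\Psi_i=J_{h_i}(p,f)-J_{h_i}(q,f)$. Lemma \ref{lem:branch} gives the required properties.

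For $Z=Z_{\iota,j,B_0}$, Lemma \ref{lem:runge} provides points $x_1,\dots,x_k\in B_0\cap\partial\omega_{p_0}$ such that $g\mapsto(\mu^g(x_i))_i$ is onto. Choose a cylinder of the atlas containing $x_i$, and let $x_i(p)$ be the point of $\partial\omega_p$ on the same vertical line in it. By \eqref{atlas}, $x_i(p)$ is $1/n$-H\"older in $p$, and it lies in $B_0$ for $p$ near $p_0$. Let $m_{p,f}$ be the density of $U(p,f)$, and put
\[
\Psi_i=\partial_z^j(\beta_p-\iota\beta_q)\big(x_i(p),m_{p,f}(x_i(p))\big).
\]
This vanishes on $Z$ near $\xi_0$ by \eqref{stratum}. The second property follows from Lemma \ref{lem:branch}, the embedding $W^{1,r}\subset C^{1/2}$, and $r=2n$. By \eqref{stratum} again, $(\Lambda g)_i$ is a fixed non-zero multiple of $\mu^g(x_i)$, so $\Lambda$ is onto.

\emph{Step 3: counting.} Since the $e_i$ have dense span, $k$ of them span a space $E$ on which $\Lambda$ is injective. Thus $\|g\|\le C(|\Lambda g|+\dist(g,E))$ for $g\in X$. For two tuples in a neighbourhood of $\xi_0$ in $Z$, the mean value theorem gives
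\[
|\Lambda(f-f')|\le o(1)\|f-f'\|+C\big(\varrho(p,p')+\varrho(q,q')\big)^{1/r},
\]
where $o(1)$ tends to zero as the neighbourhood shrinks. On a small neighbourhood, therefore,
\begin{equation}\label{graph}
\|f-f'\|\le C\dist(f-f',E)+C\big(\varrho(p,p')+\varrho(q,q')\big)^{1/r}.
\end{equation}

Let $\mathcal N$ be the closure of the set of inputs of this neighbourhood. Take finitely many points of $\mathcal N$ that lie in one translate of $E$ and have mutual distances at least $\epsilon$. Approximate them by inputs of actual tuples and apply \eqref{graph}. This gives equally many pairs $(p,q)$ with mutual distances at least $\epsilon^r/C$. So there are at most $C\epsilon^{-rN}$ such points.

As $rN<k$, the closed set $\mathcal N$ meets every translate of $E$ in a Lebesgue null set. It thus has empty interior. By Fubini's theorem in the corresponding $k$ variables $t_i$, it has probability zero.
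\end{proof}

\subsection{Lipschitz Anomalies from Two Measurements}

Theorem \ref{thm:two} is a consequence of Theorem \ref{thm:aux} and the following proposition.

\begin{proposition}\label{prop:fibre}
The set $\mathcal F$ in Theorem \ref{thm:two} is a countable union of finite-dimensional sets.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction.} For each $p\in\mathcal F$, select a strict equilibrium $U_p$ with the given data. Split $\mathcal F$ into countably many pieces. On each piece we fix an atlas, a finite-dimensional space of contents, and a number $M$ such that
\[
|\theta_p|+\|U_p\|_{\mathcal U}\le M,\qquad|a_p|\ge1/M\quad\text{on }\partial\omega_p .
\]
The constants below depend only on these choices. In particular, $a_p$ is bounded in $W^{1,r}(\Omega)$. By separability and \eqref{atlas}, a further countable subdivision ensures that $\delta\le\delta_0$ for any two members of a piece, where $\delta_0>0$ is as small as we wish.

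Let $p,q$ belong to one piece, and put
\[
w=u_p-u_q,\quad\mu=m_p-m_q,\quad Y=(w,\nabla w,\mu),\quad\chi=\chi_{\omega_p}-\chi_{\omega_q},\quad\tau=|\theta_p-\theta_q| .
\]
By Lemma \ref{lem:ucp} and \eqref{atlas}, $Y$ vanishes outside $\omega_p\cup\omega_q$. We extend it by zero to $\R^n$, and write $\|\cdot\|_s$ for the norm of $L^s(\R^n)$. We shall bound
\[
\mathsf E=\|\chi\|_1+\tau+\|Y\|_1
\]
by $\tau$ and finitely many averages of $Y$.

\emph{Step 2: elliptic estimates.} Subtracting the two systems gives
\begin{equation}\label{diff}
\Delta w=a_p\chi+a'\chi_{\omega_q}+R_0,\qquad-\Delta\mu=\dv I .
\end{equation}
Here
\begin{align*}
a'&=\tfrac12(\alpha_p-\alpha_q)|\nabla u_p|^2-(\beta_p-\beta_q)(x,m_p),\\
R_0&=\tfrac12\kappa_q(|\nabla u_p|^2-|\nabla u_q|^2)-F_q(x,m_p)+F_q(x,m_q),\\
I&=\kappa_pm_p\nabla u_p-\kappa_qm_q\nabla u_q .
\end{align*}
They satisfy
\begin{equation}\label{sizes}
\|a'\|_{W^{1,r}(\Omega)}\le C\tau,\qquad|R_0|\le C|Y|,\qquad|\Delta w|+|I|\le C(|\chi|+\tau\chi_\Omega+|Y|).
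\end{equation}
Since $w$, $\mu$ and $I$ have compact support in $\Omega$, we have $w=-\Phi*\Delta w$ and $\mu=\sum_j\partial_j\Phi*I_j$. The kernels $\Phi$ and $\nabla\Phi$ belong to $L^{r'}_{\rm loc}$. On bounded sets, translation by $h$ changes them by $O(|h|^{1/2})$ in $L^1$. As $\|\Delta w\|_1+\|I\|_1\le C\mathsf E$, Young's inequality gives
\begin{equation}\label{young}
\|Y\|_{r'}\le C\mathsf E,\qquad\|Y(\cdot+h)-Y\|_1\le C|h|^{1/2}\mathsf E\quad\text{for }|h|\le1 .
\end{equation}
The Calder\'on--Zygmund inequality, \eqref{sizes} and \eqref{young} then give
\begin{equation}\label{CZ}
\|\nabla Y\|_{r'}\le C(\|\chi\|_{r'}+\mathsf E).
\end{equation}

\emph{Step 3: the layer.} Fix a cylinder $Q_i$ and a cut-off function $0\le\eta\in C_c^\infty(Q_i)$ equal to $1$ on $Q_i'$. The contrast $a_p$ has one sign on the connected graph $\partial\omega_p\cap Q_i$, and is bounded in $C^{1/2}$. For small $\delta_0$, it follows that $\pm a_p\ge1/(2M)$ between the two graphs, with a fixed sign.

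Extend $\gamma_i^p$ and $\gamma_i^q$ to $\R^{n-1}$ by composing them with the projection onto the closed base of $Q_i$. By \eqref{diff}, Lemma \ref{lem:layer} applies to $\pm\eta w$, with
\[
A=\pm\eta a_p,\qquad A_0=\pm\eta a',\qquad R=\pm(\eta R_0+2\nabla\eta\cdot\nabla w+w\Delta\eta).
\]
We have $|R|\le C|Y|\chi_{Q_i}$, and $Y$ vanishes on the upper of the two graphs. H\"older's inequality and Hardy's inequality on vertical lines give
\[
\int_D\frac{|R|}t\le C\Big\|\frac Yt\Big\|_{L^{r'}(D\cap Q_i)}\le C\|\nabla Y\|_{r'},\qquad
\int_\Sigma|\partial_nA|\le C\|\chi\|_{r'} .
\]
We sum \eqref{layer} over $i$ and use \eqref{atlas} and \eqref{CZ}. The result is
\[
\|\chi\|_1\le C(\tau+\|Y\|_1)+C\delta(\|\chi\|_{r'}+\mathsf E).
\]
If $\delta=0$, then $\chi=0$. Otherwise, since $|\chi|$ takes only the values $0$ and $1$, \eqref{atlas} gives
\[
\|\chi\|_{r'}=\|\chi\|_1^{-1/r}\,\|\chi\|_1\le C\delta^{-1/2}\|\chi\|_1 .
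\]
Hence $\mathsf E\le C(\tau+\|Y\|_1)+C\delta_0^{1/2}\mathsf E$. For small $\delta_0$ this becomes
\begin{equation}\label{key}
\mathsf E\le C(\tau+\|Y\|_1).
\end{equation}

\emph{Step 4: finite dimension.} Let $\Pi$ replace a function by its averages on the cubes of a grid of side $\epsilon$. By \eqref{young}, $\|Y-\Pi Y\|_1\le C\epsilon^{1/2}\mathsf E$. We fix $\epsilon$ so small that this term can be absorbed in \eqref{key}. Then
\begin{equation}\label{embed}
\varrho(p,q)\le\mathsf E\le C\big(|\theta_p-\theta_q|+\|\Pi Y\|_1\big).
\end{equation}
The map $p\mapsto\big(\theta_p,\Pi[\chi_\Omega(u_p,\nabla u_p,m_p)]\big)$ sends the piece into a bounded subset of a finite-dimensional space. By \eqref{embed}, it has a Lipschitz inverse on its image. So the piece is finite-dimensional.
\end{proof}

\subsection{Polyhedral Anomalies from One Measurement}

\begin{proof}[Proof of Theorem \ref{thm:one}]
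A semialgebraic support is a Boolean combination of sets $\{P_i>0\}$, $1\le i\le N$, where the $P_i$ are polynomials of degree at most $N$ with $\sup_\Omega|P_i|=1$. Fix $N$, the Boolean formula, and a bounded set in a finite-dimensional space of contents. Countably many such choices cover the class.

The Remez inequality \cite{BG} gives $|\{x\in\Omega:|P(x)|\le s\}|\le Cs^{1/N}$ for these polynomials. Consequently
\[
\big|\Omega\cap(\{P>0\}\triangle\{P'>0\})\big|\le C\sup_\Omega|P-P'|^{1/N}.
\]
Each piece is therefore a H\"older image of a bounded subset of a Euclidean space, and so is finite-dimensional. Theorem \ref{thm:aux} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
A point outside both closed polyhedra lies in two open half-spaces, one disjoint from each. Their intersection contains a ray from that point. Hence $G=\Omega\setminus(\ol{\omega_p}\cup\ol{\omega_q})$, and $U_p=U_q$ there. For $w=u_p-u_q$ we have
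\[
\Delta w=a_p\chi_{\omega_p}-a_q\chi_{\omega_q}+R,
\]
where $R=\frac12\kappa_0(|\nabla u_p|^2-|\nabla u_q|^2)-F_0(x,m_p)+F_0(x,m_q)$ is continuous and vanishes on $\ol G$.

If the polyhedra differ, a vertex of one, say $\omega_p$, lies outside the closure of the other. Near it, choose a point $x_0\notin\ol{\omega_q}$ in the relative interior of a face of $\omega_p$ of codimension two. If they are equal, let $x_0$ be any relative interior point of such a face.

In suitable coordinates $(\xi,y)\in\mathbb C\times\R^{n-2}$ centred at $x_0$, the set $\omega_p$ is locally the wedge $|\arg\xi|<\vartheta$, with $0<\vartheta<\pi/2$. Locally $w=0$ outside the wedge, $|w|\le C|\xi|$, and $\Delta w=\tilde a\chi_{\omega_p}$ with $\tilde a$ continuous. On the edge, $\tilde a=a_p$ in the first case and $\tilde a=a_p-a_q$ in the second.

Test this equation with $\eta(y)\eta_0(\xi)e^{-s\xi}$, where $\eta,\eta_0$ are smooth with small supports and $\eta_0=1$ near $0$. For $n=2$ the variable $y$ is absent. Since $e^{-s\xi}$ is harmonic, the integral of $w$ against the Laplacian of the test function is $O(s^{-3})$ as $s\to\infty$. On the other hand,
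\[
\int_{|\arg\xi|<\vartheta}e^{-s\xi}=s^{-2}\int_{-\vartheta}^\vartheta e^{-2it}\,dt=s^{-2}\sin2\vartheta .
\]
Multiplying by $s^2$ and using dominated convergence, we get $\sin2\vartheta\int\tilde a(0,y)\eta(y)\,dy=0$. So $\tilde a(x_0)=0$. In the first case this contradicts strictness. Thus the polyhedra are equal, and $a_p=a_q$ on the closed faces by continuity.
\end{proof}

\subsection{Regular and Strict Equilibria}

\begin{proof}[Proof of Proposition \ref{prop:forward}]
(a) With $c_0=\partial_zF(x,0)$, the system reads
\[
-\Delta u-c_0m=-\tfrac12\kappa|\nabla u|^2+F(x,m)-c_0m,\qquad-\Delta m=\dv(\kappa m\nabla u).
\]
The left-hand side is triangular, and its inverse in scale (i) is bounded uniformly on $\mathcal B_M$. On a small ball of radius $s$ in $\mathcal U$, the right-hand side has Lipschitz constant $O(s)$, and it vanishes at $0$. The contraction principle gives a unique small solution, with $\|U\|_{\mathcal U}\le C\|f\|_{C^2}$.

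The coefficients $b$ and $\sigma$ are $O(\varepsilon_0)$ in $L^\infty$. Testing the second equation with the negative part $m^-\in H_0^1$ shows that $m^-=0$. Harnack's inequality and $\varphi>0$ then give $m>0$. If $(v,\mu)\in H_0^1(\Omega)^2$ lies in the kernel of $L$, then
\[
\|\nabla v\|_2\le C\|\nabla\mu\|_2,\qquad\|\nabla\mu\|_2\le C\varepsilon_0(\|\nabla v\|_2+\|\nabla\mu\|_2).
\]
So the equilibrium is regular when $\varepsilon_0$ is small.

For $f^1=(\varepsilon x_1,\varepsilon^3)$, the second equation gives $\|m\|_{W^{1,r}}\le C\varepsilon^3+C\varepsilon\|m\|_{W^{1,r}}$, whence $0<m\le C\varepsilon^3$. The first gives $\Delta(u-\varepsilon x_1)=O(\varepsilon^2)$, whence $|\nabla u|^2=\varepsilon^2+O(\varepsilon^3)$. Where $|\alpha|\ge1/M$, we obtain $a=\frac12\alpha\varepsilon^2+O(\varepsilon^3)\ne0$. At the other points of $\partial\omega$, $a=-\beta(x,m)\ne0$.

(b) This is the monotonicity argument of Lasry and Lions \cite{LL}. For $V=(v,\mu)$ in the kernel of $L$,
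\[
0=B\big(V,(v,-\mu)\big)=\int_\Omega\sigma|\nabla v|^2+c\mu^2 ,
\]
so $v=0$. Then $-\Delta\mu-\dv(b\mu)=0$. This operator is the adjoint of $-\Delta+b\cdot\nabla$, which is invertible by the maximum principle. Hence $\mu=0$.

(c) This is immediate from \eqref{contrast} and $m>0$.
\end{proof}

\end{document}
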